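# THE SPARSITY THRESHOLD FOR TESTING HETEROSCEDASTICITY CONDITIONALLY ON A HIGH-DIMENSIONAL DESIGN

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how sparse the regression coefficient must be for heteroscedasticity to be testable given the design, when the design is Gaussian and $n/p\to\delta\in(0,1)$. A test that holds its level at every $s$-sparse coefficient can detect the local alternatives of Newey and Powell (1987) if and only if $s=O(n^{2/3}/\log^{1/3}n)$. When size is averaged over the design, as in Approximate Message Passing (AMP), the same alternatives are detectable for $s\le n^{1-\eta}$, for any $\eta>0$. Above the threshold, every test that detects them on average has worst-case conditional size tending to one. We obtain the conditional separation rate up to constants for $s\le n^{3/4-\eta}$, and within a factor $\log n$ for $s\le n^{1-\eta}$.

## 1 Introduction

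In applications there is one observed design matrix, and nothing guarantees that the regression coefficient is unrelated to it. The classical tests of Goldfeld and Quandt (1965), Breusch and Pagan (1979), Koenker and Bassett (1982) and Newey and Powell (1987) need no such guarantee. They are unchanged when $\mathbf X\beta$ is added to the response, so their size given $\mathbf X$ does not depend on $\beta$. When $p>n$, no nontrivial test has this invariance.

J. Zhou and Zou (2023) extended the Newey-Powell test to $p\ge n$ in the model
$$Y_i=X_i\beta+\sigma(1+X_i\gamma)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with $N(0,1/n)$ covariates, so that $\|\gamma\|\asymp1$ is a local alternative. Their AMP analysis allows $\beta$ a positive fraction of nonzero entries, but it fixes $\beta$ before the design is drawn. We ask whether the classical guarantee can be recovered. How sparse must $\beta$ be for some test to have local power and to hold its level, given the design, at every such $\beta$?

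Earlier high-dimensional work constructs particular procedures. Li and Yao (2019) use least squares residuals and need $p<n$. Shah and Bühlmann (2018) use Lasso residuals with a parametric bootstrap. Shinkyu (2022) derives the null limit of a Lasso-based statistic when $s=o(\sqrt n/\log^2p)$. L. Zhou and Zou (2023) estimate heteroscedasticity by cross-fitting, and Zhou, Venkataramanan and Zou (2026) analyze heteroscedastic Huber regression by AMP when $p<n$. We know of no previous lower bound for our question.

Two other lines of work are close. In nonparametric regression, a rough mean can hide a nonconstant variance (Wang et al., 2008; Kotekal and Kundu, 2025), and fixed and random designs give different rates (Shen et al., 2020). In sparse recovery, Chen et al. (2026) show that optimal $\ell_\infty$ error requires $n\gtrsim s^2$ when both the signal and the noise may depend on the design.

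The table gives the order of the smallest detectable $|\gamma_1|$ when $\gamma=(\gamma_1,0,\dots,0)^\top$.

| Sparsity | Averaged over $\mathbf X$ | Given $\mathbf X$ |
|---|---|---|
| $s=O(n^{2/3}/\log^{1/3}n)$ | $1$ | $1$ |
| $s=n^a$, $2/3<a<3/4$ | $1$ | $s^{3/2}/(n\log^{1/2}n)$ |
| $s=n^a$, $3/4\le a<1$ | $1$ | between $s^{3/2}/(n\log^{3/2}n)$ and $s^{3/2}/(n\log^{1/2}n)$ |
| $s\asymp n$ | not treated here | at least $\sqrt n/\log^{3/2}n$ |

We borrow two ideas from the Gaussian sequence model: priors whose Fourier transforms agree at low frequencies, and statistics built from the empirical characteristic function (Jin and Cai, 2007; Cai and Jin, 2010; Carpentier and Verzelen, 2019; Comminges et al., 2021). There, a sparse vector with independent entries imitates a change of variance. Here it has to imitate a dense matrix of covariances. The main new step is to construct sparse priors with dependent entries that do so.

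Section 2 states the problem and the threshold. Section 3 gives the lower bounds and their consequence for AMP-based tests. Section 4 constructs a test that attains the rate, and Section 5 discusses what remains open. Conventions, proofs and auxiliary lemmas are in Appendices A, B and C.

## 2 Heteroscedastic linear regression given the design

We study (1.1) under two assumptions.

**(A1)** The errors $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of $\mathbf X$.

**(A2)** The entries of $\mathbf X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,1/n)$, and $n/p\to\delta\in(0,1)$.

Write $P_{\beta,\gamma,\sigma}$ for the law of $\mathbf Y$ **given** $\mathbf X$. For testing $\gamma=0$ against $\gamma=\gamma_1e_1$, define
$$\mathrm{Risk}(\mathbf X)=\inf_\phi\Big\{\sup_{\|\beta\|_0\le s,\ \sigma>0}P_{\beta,0,\sigma}(\phi=1)+\sup_{\|\beta\|_0\le s,\ \sigma>0}P_{\beta,\gamma_1e_1,\sigma}(\phi=0)\Big\},$$
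where $\phi$ ranges over all tests based on $(\mathbf X,\mathbf Y)$. Both $s\ge1$ and $\gamma_1$ may depend on $n$. Fix $\eta\in(0,1/12)$ and put
$$R=\frac{s^{3/2}\sqrt{\log n}}{n},\qquad \rho=1+\frac{R}{\log(e+R)}.$$

**Theorem 1.** *Assume (A1), (A2), $s\le n^{3/4-\eta}$ and $|\gamma_1|\le n^{1/2-\eta}$. If $|\gamma_1|/\rho\to\infty$, then $\mathrm{Risk}(\mathbf X)\to0$ in probability. If $|\gamma_1|/\rho\to0$, then $\mathrm{Risk}(\mathbf X)\to1$ in probability.*

We say that local alternatives are detectable if the risk tends to zero in probability whenever $|\gamma_1|\to\infty$ and $|\gamma_1|\le n^{1/2-\eta}$.

**Corollary 1.** *Under (A1) and (A2), for any sequence $s\le p$, local alternatives are detectable if and only if $s=O(n^{2/3}/\log^{1/3}n)$.*

The exponent has a simple explanation. A contrast of squared residuals, with weights $D$ of trace zero, has standard deviation of order $\sqrt n$. Its bias is $h^\top\mathbf X^\top D\mathbf Xh$, where $h$ is the estimation error and $\|h\|^2$ is about $s$. This bias averages out over the design. For a given design, however, it can be about $s\sqrt{s/n}$, which reaches $\sqrt n$ at $s=n^{2/3}$.

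## 3 Imitating heteroscedasticity with a sparse mean

### 3.1 Two blocks of coordinates

We first work in a sequence model with two blocks, of dimensions $q'\asymp n$ and $q\asymp n$. Let $L=OL_0$, where $L_0$ is a deterministic $q\times q'$ matrix and $O$ is Haar distributed on $SO(q)$. Put
$$\Delta(L)=\begin{pmatrix}0&L^\top\\L&0\end{pmatrix}.$$
Let $\theta,\theta^*\in\mathbb R^{q'+q}$ be random vectors whose laws are functions of $L$. They form an *$\omega$-sparse imitation* of $L$ if, with probability tending to one, each has at most $4\omega(q+q')$ nonzero entries, and
$$\mathbb E\,\mathrm{TV}\big(\theta+N(0,5I),\ \theta^*+N(0,5I+\Delta(L))\big)\to0.\tag{3.1}$$
The total variation distance is computed given $L$, and the Gaussian terms are independent of $\theta$ and $\theta^*$.

**Lemma 1.** *There are constants $c_1,c_2,K_0>0$ with the following property. Let $n^{-1/2}\le\omega\le n^{-1/4-\eta}$, $K\ge K_0$ and $\ell=c_2\omega^{3/2}\sqrt{\log n}/K^2$. Suppose that*
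$$\ell\sqrt n\,e^{-c_1K^2}\to0,\qquad\|L_0\|_F\le\ell\sqrt q,\qquad\|L_0\|\le\ell\log n.$$
*Then $L$ has an $\omega$-sparse imitation in which the law of $\theta^*$ does not depend on $L$. With probability tending to one, all entries of $\theta$ and $\theta^*$ are $O(\sqrt{\log n})$.*

The second construction covers all larger $\omega$, at the cost of a logarithmic factor.

**Lemma 2.** *Let $n^{-1/2}\le\omega\le1$ and $\ell=(\omega/\log n)^{3/2}$. If $\|L_0\|_F=o(\ell\sqrt n)$ and $\|L_0\|=o(\ell\sqrt{\log n})$, then $L$ has an $\omega$-sparse imitation.*

### 3.2 Lower bounds for regression

When $p>n$, a heteroscedastic covariance can be assembled from finitely many such two-block perturbations.

**Theorem 2.** *Assume (A1), (A2) and $R\to\infty$. Let $\gamma$ be deterministic with $o(p)$ nonzero entries. Suppose that either*

*(a) $s\le n^{3/4-\eta}$ and $\|\gamma\|\le c_0R/\log R$, where $c_0=c_0(\delta,\eta)>0$ is a small constant; or*

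*(b) $s\le p$ and $\|\gamma\|=o(R/\log^2n)$.*

*Then there are priors $\pi_0,\pi_1$ on $s$-sparse vectors, which may depend on $\mathbf X$, such that*
$$\mathbb E\,\mathrm{TV}\Big(\int P_{b,0,1}\,\pi_0(db),\ \int P_{b,\gamma,1}\,\pi_1(db)\Big)\to0.$$
*In case (a), $\pi_1$ does not depend on $\mathbf X$, and both priors are supported on $\mathcal B=\{b:\|b\|_0\le s,\ \|b\|_\infty\le\log n\}$.*

Because $\pi_1$ is free of $\mathbf X$ in case (a), the theorem also applies to tests whose power is known only on average over the design.

**Corollary 2.** *In case (a), for every sequence of deterministic $\beta_0\in\mathbb R^p$ and every sequence of tests $\phi$,*
$$\mathbb E\sup_{b\in\mathcal B}P_{\beta_0+b,0,1}(\phi=1)\ \ge\ \inf_{b\in\mathcal B}\mathbb E\,P_{\beta_0+b,\gamma,1}(\phi=1)-o(1).$$
*In particular, if the averaged power on the right tends to one, the worst-case conditional size tends to one in probability.*

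**Remark 1.** Corollary 2 applies already with $s=\lfloor n^{2/3}\rfloor$ and $\gamma_1\to\infty$ slowly. Adding $b\in\mathcal B$ changes neither the limiting empirical distribution of $\beta_0$ nor its limiting moments, and these are all that state evolution sees. So the independence of $\beta_0$ and $\mathbf X$ in J. Zhou and Zou (2023) cannot be removed while keeping local power, by any choice of expectile levels, loss or debiasing. This does not contradict size statements for a coefficient fixed before the design is drawn.

## 4 Heteroscedasticity test

To simplify notation, let $n$ be a multiple of four. Split the sample into halves $(\mathbf X^{(1)},\mathbf Y^{(1)})$ and $(\mathbf X^{(2)},\mathbf Y^{(2)})$.

**Step 1. Fit the mean.** Let $\widehat\beta$ minimize $\|\mathbf Y^{(1)}-\mathbf X^{(1)}\beta\|^2$ over $\|\beta\|_0\le s$, and let $\widehat\sigma^2$ be the minimum divided by $n/2$. Put $r=(\mathbf Y^{(2)}-\mathbf X^{(2)}\widehat\beta)/\widehat\sigma$ and $U=\sqrt2\,\mathbf X^{(2)}$.

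**Step 2. Adjust the residuals.** With $t^2=1+\frac12\log(1+R)$, put
$$F(w)=w-e^{t^2/2}\,\frac{\sin(tw)}t,\qquad \widetilde r=r-UF(U^\top r),$$
where $F$ acts on each coordinate. In expectation, this step roughly replaces each entry $h_j$ of the estimation error by $\sin(th_j)/t$.

**Step 3. Compare two groups.** Let $D=\operatorname{diag}(d_i)$, where $d_i=\pm1$ according as $X_{i1}$ is above or below its median in the second half. Put
$$T=\widetilde r^\top D\widetilde r/\sqrt n.$$

**Theorem 3.** *Assume (A1), (A2) and $s\le n^{1-\eta}$. For each $\alpha\in(0,1)$ there is $C_\alpha=C_\alpha(\delta,\eta)$ such that, with probability tending to one over $\mathbf X$,*
$$P_{\beta,\gamma_1e_1,\sigma}\Big(\big|T-\sqrt{2/\pi}\,\gamma_1\big|>C_\alpha\rho+|\gamma_1|/2\Big)\le\alpha\tag{4.1}$$
*for all $\|\beta\|_0\le s$, $\sigma>0$ and $|\gamma_1|\le n^{1/2-\eta}$. Thus the test that rejects when $|T|>C_\alpha\rho$ has conditional level $\alpha$, and it has conditional power at least $1-\alpha$ when $7C_\alpha\rho\le|\gamma_1|\le n^{1/2-\eta}$.*

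For comparison, we record two elementary properties of the unadjusted statistic $T_0=r^\top Dr/\sqrt n$. The first gives the averaged rates in the table. The second shows that the exponent $2/3$ is attainable without Gaussian errors.

**Proposition 1.** *Let the assumptions and parameter ranges be those of Theorem 3.*

*(a) For large $n$, uniformly over deterministic parameters, $\mathbb E\,P_{\beta,\gamma_1e_1,\sigma}(|T_0-\sqrt{2/\pi}\,\gamma_1|>C_\alpha+|\gamma_1|/2)\le\alpha$.*

*(b) The bound (4.1) holds for $T_0$ with $\rho$ replaced by $1+R\log n$. This remains true for i.i.d. errors from any fixed sub-Gaussian law with mean zero and variance one, with $C_\alpha$ depending on that law.*

## 5 Concluding Remarks

For $p>n$, validity given the design is compatible with local power exactly up to sparsity of order $n^{2/3}/\log^{1/3}n$. Under the linear sparsity used in AMP, Theorem 2(b) rules out uniform detection of any $\gamma_1=o(\sqrt n/\log^{3/2}n)$.

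The results have several limits. For $s=n^a$ with $3/4\le a<1$, the bounds differ by a factor $\log n$, because the second moment argument in Lemma 1 needs $n\omega^4\to0$. We do not treat $\delta=1$ or correlated designs. The test of Section 4 establishes the rate, but its constant $C_\alpha$ has not been calibrated for practical use.

# Appendix

## A Conventions and standard facts

Constants $c,C$ depend only on $\delta$, $\eta$ and the bounds on $q/n$ and $q'/n$. Unmarked norms are Euclidean or operator norms. We write $\lambda=\sqrt{\log n/n}$, and $Z$ is standard normal with density $\varphi$. For a function $u$ on $\mathbb R$, let $\|u\|_{(j)}=\|u/\varphi\|_{L^j(\varphi)}$. Then $\|u\|_{L^1}\le\|u\|_{(2)}\le\|u\|_{(4)}$, and
$$\|\varphi(\cdot-x)\|_{(4)}=e^{3x^2/2},\qquad\|\varphi'(\cdot-x)\|_{(2)}=(1+x^2)^{1/2}e^{x^2/2}.\tag{A.1}$$
Other notation is local to each proof. We use four standard facts.

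**(F1)** If $\Gamma,\Gamma'\succeq I/2$, then $\mathrm{TV}(N(\mu,\Gamma),N(\mu',\Gamma'))\le C(\|\mu-\mu'\|+\|\Gamma-\Gamma'\|_F)$. This follows from Pinsker's inequality.

**(F2)** The singular values of an $N_1\times N_2$ standard Gaussian matrix, $N_1\le N_2$, lie within $\sqrt{N_1}+x$ of $\sqrt{N_2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** Let $O$ be Haar on $SO(q)$. If $\Psi$ is $\Lambda$-Lipschitz for $\|\cdot\|_F$, then $\mathbb Ee^{\Psi(O)-\mathbb E\Psi(O)}\le e^{C\Lambda^2/q}$ (Meckes, 2019, Chapter 5). For fixed $z$, the vector $Oz$ is uniform on a sphere. Hence $\mathbb E\sum_i(Oz)_i^4\le3\|z\|^4/q$, and $\|Oz\|_\infty\le C\|z\|\sqrt{\log q/q}$ with probability tending to one.

**(F4)** Let $\xi,\xi'$ be centered Gaussian vectors with covariances $\Gamma,\Gamma'$. If the second derivatives of $\kappa$ are bounded by $B$, Gaussian interpolation gives $|\mathbb E\kappa(\xi)-\mathbb E\kappa(\xi')|\le B\sum_{i,j}|\Gamma_{ij}-\Gamma'_{ij}|$.

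## B Proofs

### B.1 Proof of Lemma 1

**Step 1. Construction.** Take $k$, $c_1$ and $K_0$ from Lemma 3, and let $N=\int|k'|\asymp K$. Let $\nu_1$ and $\nu_{-1}$ be the probability densities proportional to the positive and negative parts of $-k'$. They are reflections of each other, and $-k'=N(\nu_1-\nu_{-1})/2$. Let $\nu_0$ be the point mass at zero. Define
$$f_o=\tfrac12(\nu_1-\nu_{-1})*\varphi,\qquad f_e=\tfrac12(\nu_1+\nu_{-1})*\varphi-\varphi,\qquad f=\varphi+\omega f_e.$$
Here $f_o$ is odd and $f_e$ is even. Lemma 3, (A.1) and Minkowski's inequality give
$$\|f_o\|_{(4)}+\|f_e\|_{(4)}+\sup_{|x|\le1}\|f_e'(\cdot-x)\|_{(2)}\le C,\qquad\|Nf_o+\varphi'\|_{(2)}\le Ce^{-c_1K^2}.\tag{B.1}$$

Choose $H$ with $P(|Z|>H)=n^{-\eta/2}$, and put
$$\bar\omega=\omega n^{\eta/2},\qquad\varsigma=2\varphi(H)\bar\omega\omega/N^2,\qquad M_0=L_0/\varsigma,\qquad M=L/\varsigma.$$
Mills' inequality gives $2\varphi(H)\bar\omega\ge H\omega$, and $H\sim\sqrt{\eta\log n}$. For small $c_2$ we therefore have $\varsigma\ge2\ell\sqrt\omega$. Consequently,
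$$\|M\|_F^2\le\frac q{4\omega},\qquad\|M\|^2\le\frac{\log^2n}\omega,\qquad n\bar\omega^4\le n^{-2\eta},\qquad\frac{\bar\omega^2}\omega\le n^{-1/4}.\tag{B.2}$$

Each coordinate receives a label in $\{0,1,-1\}$ and is then drawn independently from the corresponding $\nu$.

For $\theta^*$, all labels are i.i.d., equal to $1$ and to $-1$ with probability $\omega/2$ each.

For $\theta$, the labels $g\in\mathbb R^{q'}$ of the first block have this same law. Given $g$, draw independent variables
$$h_i\sim N((Mg)_i,v),\quad i\le q,\qquad v=\max\{1-\|Mg\|^2/q,\ 1/2\}.$$
The $i$th label of the second block is $\operatorname{sgn}(h_i)I\{|h_i|>H\}$ times an independent Bernoulli$(\bar\omega)$ variable. The bound on the entries follows from $\int e^{3x^2/2}\nu_{\pm1}(x)\,dx\le C$.

Let $(V,W)=\theta+N(0,I)$. The $V_j$ are i.i.d. with density $f$. If $h_i\sim N(m,v)$, then $W_i$ has density
$$p_{m,v}=\varphi+\bar\omega P(|h_i|>H)f_e+\bar\omega\,\mathbb E[\operatorname{sgn}(h_i)I\{|h_i|>H\}]f_o.\tag{B.3}$$
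We have $p_{0,1}=f$ and $p_{m,v}\ge\varphi/2$. For $v\ge1/2$, the coefficients of $f_e$ and $f_o$, and their first two derivatives in $(m,v)$, are $O(\bar\omega)$ uniformly in $H$.

**Step 2. A typical event.** Given $V$, the $g_j$ are independent, with
$$\bar g_j=\mathbb E[g_j\mid V]=\omega\frac{f_o}f(V_j),\qquad\bar v_j=\mathbb E[g_j^2\mid V]=\omega\frac{\varphi+f_e}f(V_j).$$
By symmetry $\mathbb E\bar g_j=0$, and by (B.1), $\mathbb E\bar g_j^2+\mathbb E\bar v_j^2\le C\omega^2$. Put $y_0=M_0\bar g$, $y=M_0(g-\bar g)$ and $z=M_0^\top y$. Let $\mathcal E$ be the event that
$$\|y_0+y\|^2\le q/2,\qquad\|y_0\|^2\le n\omega\log n,\qquad|\langle y_0,y\rangle|\le\sqrt n\log^2n,$$
$$\sum_j\bar v_jz_j^2\le n\log^3n,\qquad\|z\|_\infty\le\omega^{-1}\log^3n.$$
This event does not involve $O$. We check that $P(\mathcal E)\to1$.

By (B.2), $\|y_0+y\|^2=\|M_0g\|^2$ has mean at most $q/4$ and variance at most $2\omega\|M^\top M\|_F^2=o(n^2)$. This gives the first inequality. The next three follow from Markov's inequality and
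$$\mathbb E\|y_0\|^2\le Cn\omega,\qquad\mathbb E\langle y_0,y\rangle^2\le\|M\|^2\,\mathbb E\|y_0\|^2\le Cn\log^2n,$$
$$\mathbb E\sum_j\bar v_jz_j^2\le\sum_{j,l}(M^\top M)_{jl}^2\,\mathbb E\bar v_j\bar v_l\le C\omega^2\|M\|^2\|M\|_F^2\le Cn\log^2n.$$
The last follows from Hoeffding's inequality given $V$, since the rows of $M^\top M$ have norm at most $\|M\|^2$.

**Step 3. Approximate conditional independence.** Put $m_i=(Oy_0)_i$. Let $Q_1$ be the law of $(O,V,W)$ under which $(O,V)$ is as above and the $W_i$ are conditionally independent with densities $p_{m_i,1}$. We show that the true law is within $o(1)$ of $Q_1$.

Let $\mathcal L$ be the density, with respect to $Q_1$, of the measure $P\{(O,V,W)\in\cdot\,,\ \mathcal E\}$. Since $\mathbb E_{Q_1}\mathcal L=P(\mathcal E)\to1$, it suffices to prove $\mathbb E_{Q_1}\mathcal L^2\le1+o(1)$.

Let $g'$ be an independent copy of $g$ given $V$, and use primes for the quantities built from it. Define
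$$\kappa(m,u,u')=\int\frac{(p_{m+u,v}-p_{m,1})(p_{m+u',v'}-p_{m,1})}{p_{m,1}},\qquad\Psi(O)=\sum_{i=1}^q\kappa\big((Oy_0)_i,(Oy)_i,(Oy')_i\big).$$
Integrating out $W$ and using $0\le1+\kappa\le e^\kappa$ gives
$$\mathbb E_{Q_1}\mathcal L^2\le\mathbb E\big[I_{\mathcal E}I_{\mathcal E'}e^{\Psi(O)}\big].$$
By (B.1), (B.3) and Hölder's inequality, $\kappa$ and its derivatives up to order two are $O(\bar\omega^2)$.

Fix $(V,g,g')$ in $\mathcal E\cap\mathcal E'$. The vectors $y_0,y,y'$ have norm $O(\sqrt n)$, so $\Psi$ is $Cn\bar\omega^2$-Lipschitz. By (F3) and (B.2),
$$\mathbb E_Oe^\Psi\le\exp\{\mathbb E_O\Psi+o(1)\}.$$
We bound $\mathbb E_O\Psi$ in three stages.

1. A row of $O$ has the law of $\xi/\|\xi\|$ with $\xi\sim N(0,I_q)$. Replacing it by $\xi/\sqrt q$ moves each argument of $\kappa$ by $O(n^{-1/2})$ in mean. The total cost is $C\bar\omega^2\sqrt n$.
2. The three arguments are now jointly Gaussian. By (F4), making them independent costs at most $C\bar\omega^2(|\langle y,y'\rangle|+|\langle y_0,y\rangle|+|\langle y_0,y'\rangle|)$ in total.
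3. Averaging over $u$ now turns $p_{m+u,v}$ into $p_{m,\tilde v}$, where
$$\tilde v=v+\|y\|^2/q=1-(\|y_0\|^2+2\langle y_0,y\rangle)/q=1+O(\omega\log^2n).$$
The same holds for $u'$. What remains is therefore at most $Cn\bar\omega^2\omega^2\log^4n$.

By (B.2), it follows that $\mathbb E_O\Psi\le|S|+o(1)$, where
$$S=C\bar\omega^2\langle y,y'\rangle=C\bar\omega^2\sum_j(g_j-\bar g_j)z_j'.$$
Now drop $I_{\mathcal E}$ and condition on $(V,g')\in\mathcal E'$. The summands of $S$ are independent and centered. They are bounded by $C\bar\omega^2\omega^{-1}\log^3n=o(1)$, and their total variance is at most $Cn\bar\omega^4\log^3n=o(1)$. Hence $\mathbb Ee^{\pm2S}\le e^{o(1)}$ and
$$\mathbb Ee^{|S|}\le1+(\mathbb ES^2)^{1/2}(\mathbb Ee^{2|S|})^{1/2}=1+o(1).$$
All these bounds are uniform, so $\mathbb E_{Q_1}\mathcal L^2\le1+o(1)$.

**Step 4. Linearization.** Define $Q_2$ like $Q_1$, but with conditional densities $f(\cdot-x_i)$, where $x=LV$. Put $\psi=Nf_o/f$ and $\iota=\omega+e^{-c_1K^2}$. The function $\psi$ is odd, and (B.1) gives
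$$\mathbb E(\psi(V_j)-V_j)^2\le2\|Nf_o(w)-wf(w)\|_{(2)}^2\le C\iota^2.$$
Taylor expansion gives, in the norm $\|\cdot\|_{(2)}$,
$$p_{m,1}=f+2\varphi(H)\bar\omega mf_o+O(\bar\omega m^2),$$
$$f(\cdot-x_i)=f-x_i\varphi'+O(x_i^2+\omega|x_i|)\qquad\text{for }|x_i|\le1.$$
By the choice of $\varsigma$, we have $2\varphi(H)\bar\omega m_i=N(L\psi(V))_i$.

Since $p_{m,1}\ge\varphi/2$, its squared Hellinger distance to any density $u$ is at most $2\|p_{m,1}-u\|_{(2)}^2$. So, given $(O,V)$, the squared Hellinger distance between $Q_1$ and $Q_2$ is at most
$$C\sum_i\Big\{\bar\omega^2m_i^4+x_i^4+\iota^2x_i^2+\big(L(\psi(V)-V)\big)_i^2\Big\}.$$
The term $x_i^4$ also covers the indices with $|x_i|>1$. By (F3) and the second moment bounds above, the sum is
$$O_P(n\bar\omega^2\omega^2+n\ell^4+n\ell^2\iota^2)=o_P(1).$$
Thus $\mathrm{TV}(Q_1,Q_2)\to0$.

**Step 5. Identifying $Q_2$.** Under $Q_2$, with independent standard Gaussian vectors $Z_1,Z_2$,
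$$V=\theta_1^*+Z_1,\qquad W=\theta_2^*+LZ_1+Z_2+L\theta_1^*.$$
We have $\mathbb E\|L\theta_1^*\|^2\le Cn\ell^2\omega\to0$. So (F1), applied given $(L,\theta^*,Z_1)$, removes the last term. The remaining noise has covariance $I+\Delta(L)+\operatorname{diag}(0,LL^\top)$. Since $\|LL^\top\|_F\le C\ell^2\sqrt n\log n\to0$, (F1) also removes $LL^\top$. Adding independent $N(0,4I)$ noise to both sides proves (3.1).

**Step 6. Sparsity.** Only the second block of $\theta$ needs an argument. Fix $g$ with $\|M_0g\|^2\le q/2$. Given $O$, the number of nonzero entries in that block is a sum of independent indicators with mean
$$\bar\omega\sum_iP\big(|(OM_0g)_i+\sqrt vZ|>H\ \big|\ O\big).$$
This is a $Cn\bar\omega$-Lipschitz function of $O$. Since $v+\|M_0g\|^2/q=1$, the Gaussian replacement in Step 3 and (F3) show that it equals
$$q\bar\omega P(|Z|>H)+O_P(\bar\omega\sqrt n)=q\omega(1+o_P(1)).$$
As $q\omega\to\infty$, the count is at most $2q\omega$ with probability tending to one. ∎

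### B.2 Proof of Lemma 2

Write $\mathrm{CP}(\nu)$ for the compound Poisson law with finite jump measure $\nu$. If $\nu_0$ and $\nu_1$ have equal mass and $v\ge0$, then
$$\big\|\mathrm{CP}(\nu_1)*\varphi-\mathrm{CP}(\nu_0)*N(u,v)*\varphi\big\|_{L^1}\le\big\|(\nu_1-\nu_0)*\varphi+u\varphi'-\tfrac v2\varphi''\big\|_{L^1}.\tag{B.4}$$
To see this, differentiate $\mathrm{CP}(x\nu_1+(1-x)\nu_0)*N((1-x)u,(1-x)v)*\varphi$ in $x\in[0,1]$. The derivative is a probability measure convolved with the function on the right of (B.4).

Take $k$ from Lemma 3 with $K^2=2c_1^{-1}\log n$, and put
$$v=\frac{4\omega}{\int|k''|}\asymp\frac\omega{\log n},\qquad a=\frac\omega{\int|k'|}\asymp\frac\omega{\sqrt{\log n}}.$$
Let $\Pi_\pm=\mathrm{CP}(\frac v2(k'')_\pm)$, and for $|u|\le a$ let $\Pi^u=\mathrm{CP}(a|k'|-uk')$. Each jump measure has mass $\omega$. The laws $\Pi_\pm$ are symmetric, with variance at most $Cv$. By (B.4) and Lemma 3,
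$$\|\Pi^u*\varphi-\Pi^0*\varphi(\cdot-u)\|_{L^1}\le Cn^{-2},\qquad\|\Pi_+*\varphi-\Pi_-*N(0,v)*\varphi\|_{L^1}\le Cn^{-2}.\tag{B.5}$$

Let $M=L/(2v)$, so that $\|M\|=o(1)$. Let $B_\pm\in\mathbb R^{q'}$ be independent, with i.i.d. entries from $\Pi_\pm$, and put $u=M(B_+-B_-)$. Then
$$\mathbb E\|u\|^2\le C\|L_0\|_F^2/v=o(n\omega^2/\log^2n),$$
so $\|u\|_\infty=o_P(a)$ by (F3). Let $\theta$ have first block $B_++B_-$. Draw the entries of its second block independently from $\Pi^{u_i}$, or from $\Pi^0$ if $\|u\|_\infty>a$. Define $\theta^*$ in the same way with $-M$ in place of $M$. The total number of jumps is Poisson with mean $\omega(2q'+q)\to\infty$, which gives the required sparsity.

Put $\Gamma_0=\operatorname{diag}(2I,I)$. By the first bound in (B.5), $\theta+N(0,\Gamma_0)$ is within $o(1)$, in expected total variation, of
$$\Big((B_++Z_+)+(B_-+Z_-),\ \ M\{(B_++Z_+)-(B_-+Z_-)\}+B_0+(I-2MM^\top)^{1/2}Z_0\Big).$$
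Here $Z_\pm,Z_0$ are independent standard Gaussian vectors, and $B_0$ has i.i.d. entries from $\Pi^0$.

By the second bound in (B.5), at cost $O(1/n)$ we may replace $B_++Z_+$ by $B_-'+N(0,vI)+Z_+$, where $B_-'$ is an independent copy of $B_-$. The result is
$$\big(B_-'+B_-,\ M(B_-'-B_-)+B_0\big)+N(0,\Gamma(M)),\qquad\Gamma(M)=\begin{pmatrix}(2+v)I&vM^\top\\vM&I+vMM^\top\end{pmatrix}.$$
The law of the first summand is unchanged when $M$ is replaced by $-M$. Hence $\theta+N(0,\Gamma_0+\Gamma(-M))$ and $\theta^*+N(0,\Gamma_0+\Gamma(M))$ are within $o(1)$ of a common law.

Finally, $\Gamma(M)-\Gamma(-M)=\Delta(L)$, and $\Gamma_0+\Gamma(-M)\preceq5I$ for large $n$. Adding $N(0,5I-\Gamma_0-\Gamma(-M))$ to both vectors proves (3.1). ∎

### B.3 Proof of Theorem 2

Fix an integer $J$ with $1-1/J>\delta$. From the columns outside the support of $\gamma$, form disjoint blocks $\mathbf X_1,\dots,\mathbf X_J$, each with $q\sim p/J$ columns. Let $\mathbf X_{-a}$ collect the $q'=(J-1)q$ columns of the blocks other than $a$. Put
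$$S=\sum_a\mathbf X_a\mathbf X_a^\top,\qquad S_a=\mathbf X_{-a}\mathbf X_{-a}^\top,\qquad E=\operatorname{diag}\big((1+X_i\gamma)^2-1\big).$$
In both cases of the theorem, $\|\gamma\|\lambda\to0$. By (F2) and Gaussian tail bounds, with probability tending to one,
$$cI\preceq S_a\preceq S\preceq CI,\qquad\|E\|_F\le C\|\gamma\|,\qquad\|E\|\le C\|\gamma\|\lambda.$$
Choose a constant $\tau>0$ such that $5J\tau^2S\preceq I$ on this event, and define
$$L_a=\frac1{2\tau^2}\mathbf X_a^\top S^{-1}ES_a^{-1}\mathbf X_{-a},\qquad\mathbf B_a=(\mathbf X_{-a},\mathbf X_a).$$
Since $\sum_a\mathbf X_aL_a\mathbf X_{-a}^\top=E/(2\tau^2)$, we have
$$\tau^2\sum_a\mathbf B_a\Delta(L_a)\mathbf B_a^\top=E.\tag{B.6}$$
On the same event, $\|L_a\|_F\le C\|\gamma\|$ and $\|L_a\|\le C\|\gamma\|\lambda$.

Replacing $\mathbf X_a$ by $\mathbf X_aO^\top$ preserves the law of $\mathbf X$, leaves $S,S_a,E$ unchanged, and turns $L_a$ into $OL_a$. So $L_a$ has the law of $OL_a$ for an independent Haar matrix $O$. Lemmas 1 and 2 hold for every deterministic sequence $L_0$ within their bounds, hence uniformly over such sequences. They therefore apply to $L_a$.

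Take $\omega=s/(4Jp)$. Then $\omega\ge n^{-1/2}$ eventually, and $\omega^{3/2}\sqrt{n\log n}\asymp R$.

- In case (a), use Lemma 1 with $K^2=c_1^{-1}\log R$. Here $\ell\sqrt n\asymp R/\log R$, so its conditions hold when $c_0$ is small.
- In case (b), use Lemma 2, in which $\ell\sqrt n\asymp R/\log^2n$.

Given $\mathbf X$, draw imitations $(\theta^a,\theta^{*a})$ of $L_a$ independently over $a$. View each vector as an element of $\mathbb R^p$ supported on the columns of $\mathbf B_a$. Put $b=\tau\sum_a\theta^a$ and $b^*=\tau\sum_a\theta^{*a}$. Apply the Markov kernel
$$(w_1,\dots,w_J)\mapsto\tau\sum_a\mathbf B_aw_a+N(0,I-5J\tau^2S)$$
to the two sides of (3.1), for $a=1,\dots,J$. By (B.6), the outputs are $\mathbf Xb+N(0,I)$ and $\mathbf Xb^*+N(0,I+E)$. Their expected total variation distance tends to zero.

With probability tending to one, $b$ and $b^*$ have at most $4J\omega p=s$ nonzero entries, and in case (a) they lie in $\mathcal B$. Replace each by zero when it fails these conditions, and let $\pi_0,\pi_1$ be the resulting conditional laws. In case (a), $\pi_1$ is free of $\mathbf X$ by Lemma 1. ∎

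### B.4 Proof of Theorem 3

The statistic is scale invariant, so take $\sigma=1$. Fix a design satisfying Lemma 4, and use the notation $x_i,G,A$ of that lemma. The symbol $\widetilde O$ hides powers of $\log n$. Put
$$\zeta=\lambda+(s\log n+\gamma_1^2)/n=\widetilde O(n^{-\eta}).$$
All bounds below are uniform in $\beta$ and $\gamma_1$.

**Step 1. The first half.** Let $\xi$ be the noise vector of the first half. With probability $1-o(1)$,
$$\|\mathbf X^{(1)\top}\xi\|_\infty\le C\sqrt{\log n},\qquad\big|2\|\xi\|^2/n-1\big|\le C\zeta.$$
The least squares inequality $\|\mathbf X^{(1)}(\widehat\beta-\beta)\|^2\le2\xi^\top\mathbf X^{(1)}(\widehat\beta-\beta)$ and Lemma 4(ii) then give
$$\|\widehat\beta-\beta\|^2\le Cs\log n,\qquad|\widehat\sigma^2-1|\le C\zeta.\tag{B.7}$$
Condition on a first half satisfying (B.7). Then $r\sim N(Uh,\Sigma)$, where
$$h=\frac{\beta-\widehat\beta}{\sqrt2\,\widehat\sigma},\qquad\Sigma=\widehat\sigma^{-2}\operatorname{diag}\big((1+\gamma_1x_i)^2\big).$$

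**Step 2. Decomposition of the mean.** Let $W=U^\top r\sim N(\theta,\Omega)$, where $\theta=Gh$ and $\Omega=U^\top\Sigma U$. We have $\Omega_{jk}=\widehat\sigma^{-2}G_{jk}+O(|\gamma_1|\lambda^2)$ for $j\ne k$, by Lemma 4(iii). That lemma also gives
$$|\Omega_{jj}-1|=\widetilde O(\zeta),\qquad\max_{j\ne k}|\Omega_{jk}|\le C\lambda,\qquad\sum_{j\ne k}\Omega_{jk}^4\le C.$$
Put $\kappa_j=e^{t^2(1-\Omega_{jj})/2}=1+\widetilde O(\zeta)$. Then
$$\mathbb EF(W_j)=\theta_j-\kappa_j\sin(t\theta_j)/t,\qquad a_j:=\mathbb EF'(W_j)=1-\kappa_j\cos(t\theta_j).$$
In particular, $\|a\|_1=\widetilde O(\|\theta\|^2+n\zeta)=\widetilde O(n\zeta)$. With $\mu=h-\mathbb EF(W)$, Gaussian integration by parts gives
$$\mathbb E\,\widetilde r^\top D\widetilde r=\operatorname{tr}(D\Sigma)+\mu^\top A\mu-2\sum_ja_j(U^\top D\Sigma U)_{jj}+\sum_{j,k}A_{jk}\operatorname{Cov}(F(W_j),F(W_k)).\tag{B.8}$$

**Step 3. The four terms.** Since $\operatorname{tr}D=0$,
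$$\operatorname{tr}(D\Sigma)=\widehat\sigma^{-2}\Big(2\gamma_1\sum_id_ix_i+\gamma_1^2A_{11}/2\Big)=(1+o(1))\sqrt{2n/\pi}\,\gamma_1.\tag{B.9}$$

For the second term, let $u=(G-I)h$, so that $\mu_j=-u_j+\kappa_j\sin(t\theta_j)/t$. Take a set of $2s$ indices containing the support of $h$. Add the $s$ remaining indices with the largest $|u_j|$, and call the result $S$. Lemma 4(ii) gives $\|u_S\|\le C\sqrt s\lambda\|h\|$, and hence $\|\mu_S\|\le C\sqrt s/t$.

For $j\notin S$ we have $\theta_j=u_j$ and $u_j^2\le\|u_S\|^2/s=\widetilde O(\zeta)$. Therefore
$$|\mu_j|\le|u_j|\big(t^2u_j^2+|\kappa_j-1|\big)=|u_j|\,\widetilde O(\zeta).$$
As $\|u\|\le C\|h\|$, this gives $\|\mu_{S^c}\|=\widetilde O(\zeta\sqrt s)$. Using Lemma 4(ii) on $S$ and $\|A\|\le C$ elsewhere,
$$|\mu^\top A\mu|\le Cs^{3/2}\lambda/t^2+\widetilde O(s\zeta)\le C\sqrt nR/t^2+\widetilde O(n\zeta^2).$$

For the third term, $|(U^\top D\Sigma U)_{jj}|\le C(1+|\gamma_1|)\lambda$. So this term is $\widetilde O(\sqrt n\zeta(1+|\gamma_1|))$.

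In the fourth term, the diagonal contributes at most $Ce^{t^2}\sum_j|A_{jj}|\le C\sqrt ne^{t^2}$. For $j\ne k$, use the Hermite expansion and the bound $|\mathbb EF^{(l)}(W_j)|\le\kappa_jt^{l-1}$ for $l\ge2$:
$$\operatorname{Cov}(F(W_j),F(W_k))=\sum_{l\ge1}\frac{\Omega_{jk}^l}{l!}\,\mathbb EF^{(l)}(W_j)\,\mathbb EF^{(l)}(W_k)=a_ja_k\Omega_{jk}+O(t^2\Omega_{jk}^2).$$
The off-diagonal entries thus contribute at most
$$C\lambda^2\|a\|_1^2+Ct^2\|A\|_F\Big(\sum_{j\ne k}\Omega_{jk}^4\Big)^{1/2}\le\widetilde O(n\zeta^2)+C\sqrt nt^2.$$

The choice of $t$ gives $e^{t^2}+R/t^2\le C\rho$. Moreover,
$$\widetilde O(\sqrt n\zeta^2)=\widetilde O\big(n^{-1/2}+Rn^{-\eta/2}+|\gamma_1|n^{-3\eta}\big)=o(\rho+|\gamma_1|).$$
Substituting in (B.8) yields
$$|\mathbb ET-\sqrt{2/\pi}\,\gamma_1|\le C\rho+o(1)|\gamma_1|.$$

**Step 4. The variance.** The map $r\mapsto\widetilde r$ fixes zero and is $Ce^{t^2/2}$-Lipschitz. The Gaussian Poincaré inequality gives
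$$\operatorname{Var}T\le Cn^{-1}e^{t^2}\,\mathbb E\|\widetilde r\|^2\le Cn^{-1}e^{2t^2}\,\mathbb E\|r\|^2\le C\rho^2.$$
Chebyshev's inequality proves (4.1). The power statement follows because $7(\sqrt{2/\pi}-1/2)>2$. ∎

### B.5 Proof of Proposition 1

(a) The bounds (B.7) and (B.9) involve only the first half and the first column of $\mathbf X$. Condition on these. The $r_i$ are then independent Gaussian variables, with means $U_{i1}h_1=o(1)$ and variances $\Sigma_{ii}+2\sum_{j>1}h_j^2/n\le C$. Since $\operatorname{tr}D=0$, the mean of $r^\top Dr$ is
$$\operatorname{tr}(D\Sigma)+h_1^2A_{11}=\operatorname{tr}(D\Sigma)+o(\sqrt n).$$
Its variance is $O(n)$. Apply (B.9) and Chebyshev's inequality.

(b) The proof of (B.7) uses only sub-Gaussian tails. Given the design and the first half, $r^\top Dr$ has mean $\operatorname{tr}(D\Sigma)+h^\top Ah$ and variance $O(n+\|Uh\|^2)=O(n)$. By Lemma 4(ii), $|h^\top Ah|\le C\sqrt nR\log n$. Conclude as in (a). ∎

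### B.6 Proofs of Theorem 1 and the corollaries

The first assertion of Theorem 1 follows from Theorem 3, since $\alpha$ is arbitrary. For the second, note that the risk is at least one minus the total variation distance between any null mixture and any alternative mixture. Pass to a subsequence on which $R$ is bounded or tends to infinity. If $R$ is bounded, then $\gamma_1\to0$, and (F1) applies with $\beta=0$. If $R\to\infty$, Theorem 2(a) applies.

The condition in Corollary 1 says that $R$ is bounded, so its sufficiency follows from Theorem 1. If it fails, then $R\to\infty$ along a subsequence. Replace $s$ by $\min(s,\lfloor n^{2/3}\rfloor)$. This cannot increase the risk, and it keeps $R\to\infty$. With $\gamma_1=\sqrt\rho\to\infty$, Theorem 1 shows that the risk tends to one along the subsequence.

For Corollary 2, translate both mixtures in Theorem 2 by $\mathbf X\beta_0$. The left side of the claimed inequality is then at least $\mathbb E\int P_{\beta_0+b,\gamma,1}(\phi=1)\,\pi_1(db)-o(1)$. Since $\pi_1$ does not depend on $\mathbf X$, the expectation and the integral can be interchanged. ∎

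## C Auxiliary lemmas

**Lemma 3.** *There are $c_1,K_0>0$ such that, for each $K\ge K_0$, some even Schwartz function $k$ satisfies, for $l=1,2$,*
$$cK^l\le\int|k^{(l)}|\le\int e^{3x^2/2}|k^{(l)}|\le CK^l,\qquad\int x^2|k''|\le C,$$
$$\|k^{(l)}*\varphi-\varphi^{(l)}\|_{(2)}\le Ce^{-c_1K^2}.$$

*Proof.* Let $\chi$ be even, smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Let $k_0$ have Fourier transform $\chi$, and put $k(x)=Kk_0(Kx)e^{-2x^2}$. The integral bounds follow from the product rule and the substitution $x\mapsto x/K$. For the lower bound, note that $K^{-l}\int|k^{(l)}|\to\int|k_0^{(l)}|>0$.

Since $e^{-2x^2}=\mathbb Ee^{2iZx}$, the Fourier transform of $k$ is $\widehat k(y)=\mathbb E\chi((y+2Z)/K)$. For $u=k^{(l)}*\varphi-\varphi^{(l)}$, Fourier inversion gives
$$\|u\|_\infty\le\int|y|^le^{-y^2/2}P(|y+2Z|>K)\,dy\le Ce^{-cK^2}.$$
Also $\|u\|_{(4)}\le CK^l$ by (A.1). Split the integral defining $\|u\|_{(2)}^2$ at $|w|=\sqrt cK$, and apply the Cauchy-Schwarz inequality to the outer part:
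$$\|u\|_{(2)}^2\le CKe^{-3cK^2/2}+CK^{2l}P(|Z|>\sqrt cK)^{1/2}.$$
This proves the last bound. ∎

**Lemma 4.** *Assume (A2) and $s\le n^{1-\eta}$. Let $x_i=X_{i1}$, $G=U^\top U$ and $A=U^\top DU$. With probability tending to one, the following hold.*

*(i) $\|\mathbf X\|\le C$, $\max_i|x_i|\le C\lambda$ and $\sum_id_ix_i=(1+o(1))\sqrt{n/(2\pi)}$. The sum of the $x_i$ over either half is $O(\sqrt{\log n})$.*

*(ii) For $k\in\{2,3s\}$, every $k\times k$ principal submatrix of $A$, $G-I$ and $2\mathbf X^{(1)\top}\mathbf X^{(1)}-I$ has norm at most $C\sqrt k\lambda$.*

*(iii) All entries of $U^\top\operatorname{diag}(x_i)U$ are $O(\lambda^2)$. The entries of $U^\top\operatorname{diag}(x_i^2)U$ are $O(\lambda^2)$ on the diagonal and $O(\lambda^3)$ off it.*

*(iv) $\sum_j|A_{jj}|\le C\sqrt n$ and $\sum_{j\ne k}G_{jk}^4\le C$.*

*Proof.* The median of the $x_i$ is $O_P(1/n)$. So replacing $d_i$ by $\operatorname{sgn}(x_i)$ changes $\sum d_ix_i$ by $O_P(1)$, and changes $A_{11}=2\sum d_ix_i^2$ by $O_P(1/n)$. Together with (F2), Gaussian tails and Chebyshev's inequality, this proves (i) and $A_{11}=O_P(n^{-1/2})$. Chebyshev's inequality also gives $\sum x_i^3=O_P(1/n)$ over the second half, which handles the $(1,1)$ entry in the first part of (iii).

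Now condition on the first column. If $v$ is a unit vector with $v_1=0$, then $v^\top Av$ has the law of $(2/n)\sum_id_i(Z_i^2-1)$, with independent standard normal $Z_i$. Apply Bernstein's inequality and a union bound over $1/4$-nets on all supports of size $k$, which have at most $(9p)^k$ points in total. This proves (ii) for submatrices of $A$ that avoid index one. The entries $A_{1j}$, $j>1$, are conditionally Gaussian with variance $O(1/n)$. Hence the first row and column add at most $C\sqrt k\lambda$. The same net argument treats the other two matrices in (ii).

In (iii), an off-diagonal entry involves some column other than the first. Given the remaining columns, it is centered Gaussian with standard deviation $O(\lambda/\sqrt n)$ for the first matrix and $O(\lambda^2/\sqrt n)$ for the second. The other diagonal entries of the first matrix are handled by Bernstein's inequality and (i). The diagonal of the second matrix is bounded by $\max_ix_i^2\,\|U\|^2$.

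For (iv), the $A_{jj}$ with $j>1$ are conditionally i.i.d. with second moment $4/n$, so the first bound follows from Chebyshev's inequality. Given column $j$, the $G_{jk}$ with $k\ne j$ are independent Gaussian variables with variance $2G_{jj}/n$. On $\{G_{jj}\le2\}$, a fourth moment bound for their centered fourth powers gives $\sum_{k\ne j}G_{jk}^4\le C/n$, except with probability $O(n^{-2})$. A union bound over $j$ finishes the proof. ∎

## References

Breusch, T. S. and Pagan, A. R. (1979). A simple test for heteroscedasticity and random coefficient variation. *Econometrica*, 47.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, 47.

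Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Annals of Statistics*, 49.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Goldfeld, S. M. and Quandt, R. E. (1965). Some tests for homoscedasticity. *Journal of the American Statistical Association*, 60.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *Journal of the American Statistical Association*, 102.

Koenker, R. and Bassett, G. (1982). Robust tests for heteroscedasticity based on regression quantiles. *Econometrica*, 50.

Kotekal, S. and Kundu, S. (2025). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

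Li, Z. and Yao, J. (2019). Testing for heteroscedasticity in high-dimensional regressions. *Econometrics and Statistics*, 9.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55.

Shah, R. D. and Bühlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 80.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48.

Shinkyu, A. (2022). Testing heteroskedasticity in high-dimensional linear regression. arXiv:2210.17339.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36.

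Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.

Zhou, J. and Zou, H. (2023). High-dimensional Newey-Powell test via approximate message passing. arXiv:2311.05056.

Zhou, L. and Zou, H. (2023). Cross-fitted residual regression for high-dimensional heteroscedasticity pursuit. *Journal of the American Statistical Association*, 118.
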